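# Risk-Sensitive Learning of Diffusions at the Risk-Neutral Rate, with Application to Dynamic Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much data risk sensitivity costs when the environment is a controlled stochastic differential equation (SDE). In Markov decision processes, this cost grows without bound with risk aversion. We prove that for diffusions with nondegenerate noise it does not grow at all. For running rewards, an error $\varepsilon$ in the drift and volatility is compensated by a sure payment $C\varepsilon$, with one constant $C$ for all increasing utilities. In periodic Lipschitz environments, a single data set therefore yields near-optimal policies for all monotone optimized certainty equivalents (OCEs), at the risk-neutral minimax rate up to a logarithm. The proof couples two diffusions through a random clock and a rotation of the noise. Nondegeneracy cannot be dropped: without it, CVaR at level $\alpha$ amplifies model error by $\exp(\Theta(\sqrt{\log(1/\alpha)}))$ in the worst case. Finally, for a two-asset portfolio problem we obtain the rate $N^{-1/2}$ from $N$ episodes, uniformly over these OCEs.

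## 1 Introduction

A risk-sensitive agent cares about outcomes that it rarely sees. A trader who maximizes conditional value-at-risk (CVaR) at level $\alpha$ is scored on the worst fraction $\alpha$ of days, but estimates the market mostly from ordinary ones. Xie (2025) formulated risk-sensitive reinforcement learning (RL) for controlled SDEs, reduced OCE objectives to ordinary control of a state augmented by the cumulative reward, and proposed a q-learning algorithm. That work gives no finite-sample guarantee. It leaves open whether continuous time changes the amount of data that risk sensitivity requires.

In discrete time, the price of risk is well documented. The general bounds of Wang et al. (2024) and Chávez and Li (2026) grow with the scale or the Lipschitz constant of the utility. Such growth is unavoidable: minimax CVaR regret scales as $\alpha^{-1/2}$ (Wang et al., 2023), and entropic regret is exponential in the risk parameter (Fei et al., 2020). Mortensen and Talebi (2026) prove related lower bounds for recursive OCEs. In continuous time, Jia and Zhou (2023) develop risk-neutral q-learning, and Mou (2026) shows that ellipticity helps value function approximation. Classical stability estimates for HJB equations (Jakobsen and Karlsen, 2002) apply to the augmented problem, but they also carry the Lipschitz constant of the utility, which is $1/\alpha$ for CVaR.

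We show that this dependence can be removed entirely. Theorem 3.1 converts model error into a cash amount that is the same for every utility. Both drift and volatility may be unknown and may depend on the state and the action, so the path laws of nearby models may be mutually singular. Theorem 4.1 deduces a learning rate that holds for all monotone OCEs at once, and shows that the mean alone cannot be learned faster, up to a logarithm. Theorem 3.3 determines the price of degenerate noise. To our knowledge, these are the first guarantees for learning controlled diffusions that are uniform over risk measures.

The proof draws on several earlier ideas. State augmentation follows Bäuerle and Ott (2011), Wang et al. (2024) and Xie (2025). The planner is robust dynamic programming (Iyengar, 2005; Nilim and El Ghaoui, 2005), and we analyze it with a guide process in the sense of Krasovskii and Subbotin (1988). Couplings whose distance has no martingale part are known for Brownian motion on manifolds (von Renesse and Sturm, 2005; Pascu and Popescu, 2015). For different volatilities they generally do not exist on a common clock. Our new ingredient is to give the guide its own random clock, whose error costs only a bounded amount of cumulative reward.

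## 2 Problem Formulation

Let $\mathcal A\subset\mathbb R^m$ be compact. A *model* $M=(\mu,\sigma)$ defines the dynamics

$$dX_s=\mu(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s,\qquad X_0\sim\nu,\quad s\ge0,$$

where $X_s\in\mathbb R^d$, $W$ is an $n$-dimensional Brownian motion, and $\nu$ has compact support. The cumulative reward and the return are

$$B_s=\int_0^se^{-\delta u}r(u,X_u,a_u)\,du,\qquad Z_T=B_T+e^{-\delta T}h(X_T).$$

The agent knows $r$, $h$, $\nu$ and $\delta\ge0$, but not $M$. We evaluate policies without an entropy bonus.

A *control* is a progressively measurable $\mathcal A$-valued process on any filtered space carrying $X_0$ and $W$. A *grid policy* with $K$ steps consists of Borel maps $\pi_k$, and plays $\pi_k(X_{t_k},B_{t_k})$ on $[t_k,t_{k+1})$, where $t_k=kT/K$. Its return in model $M$ is denoted by $Z^\pi_M$. Our algorithms output grid policies and compete with all controls.

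A *utility* is a nondecreasing function $\varphi:\mathbb R\to\mathbb R$ that is Lipschitz on every half-line $[c,\infty)$. Let $\Phi$ be the set of concave utilities with $\varphi(0)=0$ and $\varphi(w)\le w$. For $\varphi\in\Phi$, the OCE (Ben-Tal and Teboulle, 2007) is

$$\operatorname{OCE}_\varphi(Z)=\sup_{b\in\mathbb R}\{b+\mathbb E\varphi(Z-b)\}\in[\operatorname{ess\,inf}Z,\ \mathbb EZ].$$

This class contains the mean, all entropic risk measures, monotone mean-variance, and $\operatorname{CVaR}_\alpha$, for which $\varphi(w)=\min(w,0)/\alpha$. Taking suprema over controls in model $M$, we set

$$J^*_M(b;T)=\sup\mathbb E\varphi(b+Z_T),\qquad U^*_{M,\varphi}(T)=\sup\operatorname{OCE}_\varphi(Z_T)=\sup_b\{b+J^*_M(-b;T)\},$$

and $\operatorname{Gap}_{M,\varphi}(\pi)=U^*_{M,\varphi}(T)-\operatorname{OCE}_\varphi(Z_M^\pi)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and use two assumptions.

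**(A1)** The functions $\mu,\sigma,r,h$ are bounded by $L$ and $L$-Lipschitz in all arguments.

**(A2)** There are $\lambda>0$ and an orthogonal projection $\Pi$, common to all models, such that $\Pi\sigma=\sigma$ and $|\sigma^\top e|\ge\lambda|\Pi e|$ for all $e\in\mathbb R^d$.

The case $\Pi=I$ is uniform ellipticity. Other projections allow noise-free coordinates, such as an inventory or a position driven by a noisy velocity. The *diameter* of a set of models is the supremum of $|\mu-\mu'|+|\sigma-\sigma'|$ over its pairs of models and over all arguments.

## 3 Converting Model Error into Cash

### 3.1 Meta-algorithm

Let $\mathcal T_k^{M,a}$ be the transition operator of the augmented state $(X,B)$ from $t_k$ to $t_{k+1}$, in model $M$ under the constant action $a$.

> **Algorithm 1: robust planning on the augmented state.**
> *Input:* a nonempty model set $\mathcal C$, a utility $\varphi$, and a tolerance $\varepsilon$.
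>
> 1. For $K\ge1$, set $V_K(x,b)=\varphi(b+e^{-\delta T}h(x))$. For $k=K-1,\dots,0$, set
> $$Q_k(x,b,a)=\inf_{M\in\mathcal C}\mathcal T^{M,a}_kV_{k+1}(x,b),\qquad V_k(x,b)=\max_{a\in\mathcal A}Q_k(x,b,a).$$
> Put $\hat J_K(b)=\int V_0(x,b)\,\nu(dx)$.
> 2. For $\varphi\in\Phi$, choose $(\hat K,\hat b)$ that maximizes $b+\hat J_K(-b)$ up to $\varepsilon$.
> 3. Return the $\hat K$-step policy $\hat\pi_\varphi$ that plays a maximizer of $Q_k(X_{t_k},B_{t_k}-\hat b,\cdot)$.

### 3.2 Uniform near-optimality

We call $h$ *semiconcave* if $h(x)-L|x|^2/2$ is concave.

**Theorem 3.1.** *There are constants $C_0,C$, depending only on $(L,\lambda,\delta,T)$, with the following property. Let the models in $\mathcal C$ satisfy (A1) and (A2), and let $\mathcal C$ have diameter at most $\varepsilon\in(0,1]$. Let $M\in\mathcal C$ and $b\in\mathbb R$.*

*(i) Suppose $h(x)=h(x-\Pi x)$, for example $h=0$. Then for every utility $\varphi$,*
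$$\liminf_{K\to\infty}\hat J_K(b+C\varepsilon)\ \ge\ J^*_M(b;T).$$

*(ii) Suppose $h$ is semiconcave. Then for every concave utility $\varphi$,*
$$\liminf_{K\to\infty}\hat J_K(b+C\varepsilon)\ \ge\ J^*_M(b;T+C_0\varepsilon).$$

In case (i), an agent who receives $C\varepsilon$ in cash and faces the worst model at every step does as well as an agent who knows the true model.

**Corollary 3.2.** *In case (i), for every $M\in\mathcal C$,*
$$\sup_{\varphi\in\Phi}\operatorname{Gap}_{M,\varphi}(\hat\pi_\varphi)\le(C+1)\varepsilon.$$
*In case (ii), $\operatorname{OCE}_\varphi(Z^{\hat\pi_\varphi}_M)\ge U^*_{M,\varphi}(T+C_0\varepsilon)-(C+1)\varepsilon$ for all $M\in\mathcal C$ and $\varphi\in\Phi$.*

**Remark 3.1 (Beyond OCEs).** Case (i) also covers every criterion of the form
$$U(Z)=\sup\{c:\ \mathbb E\varphi(Z-c)>0\text{ for some }\varphi\in\Psi\},$$
where $\Psi$ is a family of utilities. Choose a nearly maximal $c$ such that $\hat J_K(-c)>0$ for some $K$ and $\varphi\in\Psi$. By Theorem 3.1 and Lemma A.1(b), the greedy policy is $(C+1)\varepsilon$-optimal. The utilities $\min(1,jw_+)-(1-\alpha)$, $j\ge1$, give value-at-risk. Expectiles and all cash-additive suprema of expected utilities, such as entropic value-at-risk, also have this form.

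**Remark 3.2 (The horizon shift).** The shift in Theorem 3.1(ii) cannot be deleted in general. Take $X=\sigma W$ on $\mathbb R$, with $\sigma\in\{1,1+\varepsilon\}$, $T=1$ and $r=\delta=0$. Let $h$ rise smoothly from $0$ to $1$ on $[-R,1-R]$, and let $\alpha=\mathbb P((1+\varepsilon)W_1\le-R)$. Then $\operatorname{CVaR}_\alpha$ equals $0$ in one model and tends to $1$ in the other as $R\to\infty$. We remove the shift in the settings of Sections 4 and 5.

### 3.3 Degenerate noise

**Theorem 3.3.** *Assume only (A1), and let $\varepsilon\in(0,1]$.*

*(i) Let $\mathcal C$ have diameter at most $\varepsilon$, and let $\varphi\in\Phi$ be $\Lambda$-Lipschitz. Then for all $M\in\mathcal C$, with $C=C(L,\delta,T)$,*
$$\operatorname{Gap}_{M,\varphi}(\hat\pi_\varphi)\le C\varepsilon\exp\big(C\sqrt{\log\Lambda}\big).$$

*(ii) For absolute constants $L,T,C$, there are two models at distance $\varepsilon$ with the following property. For every $\alpha\le\exp(-C\log^2(3/\varepsilon))$, every policy has $\operatorname{CVaR}_\alpha$ gap at least $1/2$ in one of them. This includes randomized history-dependent policies.*

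Thus CVaR amplifies model error by $O(1)$ under Theorem 3.1(i), and by $\exp(\Theta(\sqrt{\log(1/\alpha)}))$ in the worst case over general diffusions. For comparison, a discrete gamble that fails with probability $0$ or $\varepsilon\le\alpha$ already amplifies it by $1/\alpha$.

## 4 Risk-Sensitive Learning

We now learn $\mathcal C$ from episodes started at $\nu$, without a simulator. Let $\mathcal A=[0,1]^m$ with $m\ge1$, and let $n=d$. Let $\mathcal M$ be the class of time-independent models that satisfy (A1), are $1$-periodic in each coordinate of $x$, and have symmetric $\sigma\succeq\lambda I$. The rewards are also time-independent and periodic. Constants in this section depend only on $(L,\lambda,\delta,T,d,m)$.

### 4.1 Algorithm

> **Algorithm 2: one data set for all risk measures.**
> *Input:* the number of episodes $N$. Put $k=\lfloor(N/(C_1\log N))^{1/(d+m+2)}\rfloor\vee1$, $\Delta=T/k^2$ and $n_0=k^4\lceil\log N\rceil$.
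>
> 1. Divide $[0,1]^d$ and $\mathcal A$ into cubes of side $1/k$. For the center $a$ of each action cube, run $\lfloor N/k^m\rfloor$ episodes with constant action $a$. Record the state at multiples of $\Delta$.
> 2. For each state cube $G$ and each such $a$, take the first $n_0$ increments $\xi$ that start in $G$ modulo $1$. Average $\xi/\Delta$ and $\xi\xi^\top/\Delta$, and round the entries to multiples of $1/k$.
> 3. Let $\mathcal C$ consist of the models in $\mathcal M$ whose $(\mu,\sigma^2)$ at the cube centers lie within $C_2/k$ of these averages. If increments are lacking or this set is empty, use a fixed singleton.
> 4. For any requested $\varphi\in\Phi$, run Algorithm 1 with $\varepsilon=C_3/k$.

### 4.2 Minimax rate

**Theorem 4.1.** *(i) Suppose that $h=0$, or that $h$ is semiconcave and $\nu$ is uniform on $[0,1]^d$. For suitable $C_1,C_2,C_3$ and all $N\ge2$, Algorithm 2 satisfies*
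$$\sup_{M\in\mathcal M}\ \mathbb E\Big[\sup_{\varphi\in\Phi}\operatorname{Gap}_{M,\varphi}(\hat\pi_\varphi)\Big]\le C\Big(\frac{\log N}{N}\Big)^{\frac1{d+m+2}}.$$

*(ii) Let $\lambda\le1$, $L\ge\sqrt d$, $h=0$ and $\delta=0$, and let $\nu$ be uniform. There is a reward $r$ for which every learner using $N$ episodes has*
$$\sup_{M\in\mathcal M}\mathbb E\big[\operatorname{Gap}_{M,\varphi}(\hat\pi)\big]\ge cN^{-\frac1{d+m+2}}\qquad\text{for }\varphi(w)=w.$$
*This holds even if the learner explores adaptively and observes whole paths.*

In particular, (i) applies to $\operatorname{CVaR}_\alpha$ with $\alpha$ far below $1/N$, when a given event of probability $\alpha$ is unlikely to occur even once in $N$ episodes.

**Remark 4.1 (Scope).** The guarantee is statistical. The planner is model-based, and we do not claim that it is computationally efficient. Its mesh $T/\hat K$ depends on $\varphi$, although the data and their sampling interval do not. For a noisy lump-sum reward and a fixed initial state in this class, we prove only the shifted bound of Corollary 3.2. Classical mean-variance is not monotone and is not covered.

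## 5 Application to Dynamic Portfolio Selection

Consider the market of Xie (2025), with two assets $dS_i=S_i(r_i\,ds+\sigma_i\,dW_i)$ driven by independent Brownian motions. The unknown vector $(r_1,r_2,\sigma_1,\sigma_2)$ lies in a known compact box on which $\sigma_i\ge\underline\sigma>0$. The investor starts with unit wealth and holds a fraction $a$ in the first asset, where $a$ ranges over a compact interval containing $[0,1]$. Log-wealth $X$ has coefficients

$$\sigma(a)=(a\sigma_1,(1-a)\sigma_2),\qquad\mu(a)=ar_1+(1-a)r_2-\tfrac12|\sigma(a)|^2.$$

Since both assets are risky, (A2) holds with $\lambda=\underline\sigma/\sqrt2$. The return is terminal wealth $Z_T=e^{X_T}$, so $r=\delta=0$ and $h(x)=e^x$. This $h$ is unbounded, but a scaling argument gives a uniform result with no horizon shift.

**Theorem 5.1.** *Let $N\ge4$ and $p\in(0,1)$. Hold each asset for $\lfloor N/2\rfloor$ episodes and observe only terminal wealth. These data determine a set $\mathcal C$ and a tolerance for which, with probability at least $1-p$, Algorithm 1 satisfies*
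$$\sup_{\varphi\in\Phi}\operatorname{Gap}_{M,\varphi}(\hat\pi_\varphi)\le C\sqrt{\log(2/p)/N}.$$
*The constant $C$ depends only on the box, the action interval and $T$.*

## Appendix A. Theory of the Time-Change Coupling

**Notation.** Positive constants $c,C$ may change from line to line. They never depend on $\varphi$, $b$, $K$ or $\varepsilon$. In this appendix, $h$ either satisfies (A1) or is a positive multiple of $e^x$ with $d=1$. Since the coefficients are bounded, $\varphi(b+Z_T)$ is bounded in $L^2$ for fixed $\varphi$ and $b$, uniformly over controls and over switches between models.

### A.1 Backward induction

**Lemma A.1.** *The following statements hold without (A2).*

*(a) The functions $Q_k$ and $V_k$ are continuous, so Borel maximizers exist.*

*(b) The policy $\pi$ that maximizes $Q_k(X_{t_k},b+B_{t_k},\cdot)$ satisfies $\mathbb E\varphi(b+Z^\pi_M)\ge\hat J_K(b)$ for all $M\in\mathcal C$.*

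*(c) There are measurable maps $\mathsf m_k(x,b,a)$, with countably many values in $\mathcal C$, such that*
$$\mathcal T_k^{\mathsf m_k(x,b,a),a}V_{k+1}(x,b)\le V_k(x,b)+K^{-2}.$$

*(d) The supremum defining $J^*_M(b;T)$ may be restricted to grid policies.*

*Proof.* (a) For $b,b'$ in any bounded set, $v=V_K$ satisfies
$$|v(x,b)-v(x',b')|\le\ell\,e^{|x|+|x'|}(|x-x'|+|b-b'|)$$
for some finite $\ell$. By Cauchy–Schwarz and the $L^2$ stability of Lipschitz SDEs, $\mathcal T_k^{M,a}v$ satisfies a bound of the same form, with $|a-a'|$ added and uniformly in $M$. Infima and maxima preserve such bounds, so induction applies.

(b) Under this policy, $V_k(X_{t_k},b+B_{t_k})$ is a submartingale in every $M\in\mathcal C$.

(c) The open sets $\{(x,b,a):\mathcal T_k^{M,a}V_{k+1}<Q_k+K^{-2}\}$, indexed by $M\in\mathcal C$, cover $\mathbb R^{d+1}\times\mathcal A$. Take a countable subcover and select the first set containing the point. Then use $Q_k\le V_k$.

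(d) Given a control, play on each grid interval a point of $\mathcal A$ nearest to its average over the preceding interval, and a fixed action on the first interval. These adapted step controls converge to the given one in $L^2(ds\otimes\mathbb P)$. By SDE stability and uniform integrability, the expected utilities converge. With $\mathcal C=\{M\}$, the process $V_k(X_{t_k},b+B_{t_k})$ is a supermartingale under every such step control. By (b), the greedy grid policy does at least as well. ∎

### A.2 Matching the noise in one direction

**Lemma A.2.** *Let $\sigma,\sigma'$ be matrices of norm at most $L$ satisfying (A2), and let $e\in\mathbb R^d$. There are $\kappa\in[\lambda^2/L^2,L^2/\lambda^2]\cup\{1\}$ and an orthogonal matrix $O$, both Borel in $(\sigma,\sigma',e)$, such that*
$$e^\top(\sigma'-\sqrt\kappa\,\sigma O)=0,\qquad|\kappa-1|+|\sigma'-\sqrt\kappa\,\sigma O|\le C|\sigma'-\sigma|.$$

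*Proof.* If $\Pi e=0$, take $\kappa=1$ and $O=I$. Otherwise we may replace $e$ by $\Pi e/|\Pi e|$. The vectors $v=\sigma^\top e$ and $v'=\sigma'^\top e$ then have norms in $[\lambda,L]$, and $|v-v'|\le|\sigma-\sigma'|$. Put $\sqrt\kappa=|v'|/|v|$, $u=v/|v|$ and $u'=v'/|v'|$. Then
$$|\sqrt\kappa-1|\le|\sigma-\sigma'|/\lambda,\qquad|u-u'|\le2|\sigma-\sigma'|/\lambda.$$

Take $O=I$ if $u'=u$, and $O=I-2uu^\top$ if $u'=-u$. Otherwise let $O^\top$ rotate $u$ to $u'$ in their common plane and fix its orthogonal complement. In all cases $\sqrt\kappa\,O^\top v=v'$ and $|O-I|\le\sqrt2|u-u'|$. Finally,
$$|\sigma'-\sqrt\kappa\,\sigma O|\le|\sigma'-\sigma|+L|O-I|+L|\sqrt\kappa-1|.\qquad∎$$

### A.3 The coupling

We couple a system that faces the adversary $\mathsf m_k$ with a guide that follows model $M$. The system copies the guide's actions. The guide adjusts its clock and rotates its noise, so that at each grid time the noise has no component along their difference.

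**Proposition A.3.** *Let $\mathcal C$ and $\varepsilon$ be as in Theorem 3.1. Fix $M\in\mathcal C$, a utility $\varphi$ and $b\in\mathbb R$. Let $\pi$ be a $K'$-step grid policy for any horizon, continued with its last action. There is $C_0=C_0(L,\lambda,\delta,T)$ such that, for each $K\ge K'$, one can construct processes $(X_s,B_s)_{s\le T}$ and $(\bar X_u,\bar B_u)_{u\ge0}$, and a clock $\theta$, with the following properties.*

*(a) $(\bar X,\bar B)$ is the augmented state of $M$ under $\pi$. The process $(X_s,B_s,\theta_s,\bar X_{\theta_s},\bar B_{\theta_s})$ is adapted to a filtration $(\mathcal F_s)$. After time $\theta_T$, $\bar X$ is driven by a Brownian motion independent of $\mathcal F_T$.*

*(b) $\hat J_K(b)\ge\mathbb E\varphi(b+Z_T)-1/K$, where $Z_T=B_T+e^{-\delta T}h(X_T)$.*

*(c) The event*
$$E_K=\Big\{\sup_{s\le T}\big|(s,X_s,B_s)-(\theta_s,\bar X_{\theta_s},\bar B_{\theta_s})\big|\le C_0\varepsilon\Big\}\in\mathcal F_T$$
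*satisfies $\mathbb P(E_K^c)\le C\varepsilon^{-4}\sqrt{K'/K}$.*

*Proof.* **Construction.** For $z=(s,x,y)$ and a model $M'=(\mu',\sigma')$, set
$$f_{M'}(z,a)=\begin{pmatrix}1\\ \mu'(s,x,a)\\ e^{-\delta s}r(s,x,a)\end{pmatrix},\qquad g_{M'}(z,a)=\begin{pmatrix}0\\ \sigma'(s,x,a)\\0\end{pmatrix}.$$
These functions are bounded and Lipschitz, uniformly over $\mathcal C$. We construct $\zeta_s=(s,X_s,B_s)$ and $\bar\zeta_s=(\theta_s,\bar X_{\theta_s},\bar B_{\theta_s})$, both starting at $(0,X_0,0)$. Let $\bar a_s$ be the action that $\pi$ prescribes to the guide at its own time $\theta_s$.

At time $t_k$, put $a_k=\bar a_{t_k}$ and $M_k=\mathsf m_k(X_{t_k},b+B_{t_k},a_k)$. Obtain $(\kappa_k,O_k)$ from Lemma A.2 with
$$\sigma=\sigma_M(\theta_{t_k},\bar X_{\theta_{t_k}},a_k),\qquad\sigma'=\sigma_{M_k}(t_k,X_{t_k},a_k),\qquad e=X_{t_k}-\bar X_{\theta_{t_k}}.$$
On $[t_k,t_{k+1}]$, solve
$$\begin{aligned}d\zeta_s&=f_{M_k}(\zeta_s,a_k)\,ds+g_{M_k}(\zeta_s,a_k)\,dW_s,\\ d\bar\zeta_s&=\kappa_kf_M(\bar\zeta_s,\bar a_s)\,ds+\sqrt{\kappa_k}\,g_M(\bar\zeta_s,\bar a_s)O_k\,dW_s.\end{aligned}$$
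The clock is linear on this interval, so the times at which it crosses the grid of $\pi$ are $\mathcal F_{t_k}$-measurable. Between these times the equations are Lipschitz SDEs with frozen parameters, and have unique strong solutions. After time $T$, continue the guide with $\kappa=1$ and $O=I$.

**Proof of (a) and (b).** The continuous martingale $\int_0^s\sqrt\kappa\,O\,dW$ has bracket $\theta_sI$. By Lévy's theorem it equals $\bar W_{\theta_s}$, where $\bar W$ is a Brownian motion in the time-changed filtration. Changing time in the guide's equation shows that $(\bar X,\bar B)$ solves the SDE of $M$ under $\pi$, driven by $\bar W$. After $\theta_T$, the increments of $\bar W$ are those of $W$ after $T$. This proves (a).

Since $(a_k,M_k)$ is $\mathcal F_{t_k}$-measurable, Lemma A.1(c) gives
$$\mathbb E[V_{k+1}(X_{t_{k+1}},b+B_{t_{k+1}})\mid\mathcal F_{t_k}]\le V_k(X_{t_k},b+B_{t_k})+K^{-2}.$$
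Summing over $k$ proves (b).

**Proof of (c).** Write $D=\zeta-\bar\zeta$ and $dD_s=F_s\,ds+S_s\,dW_s$. Both $F$ and $S$ are bounded by $C$. At time $t_k$, the matrices given to Lemma A.2 differ by at most $\varepsilon+L|D_{t_k}|$. That lemma and the boundedness of $f_M$ give
$$D_{t_k}^\top S_{t_k}=0,\qquad|F_{t_k}|+|S_{t_k}|\le C(\varepsilon+|D_{t_k}|).$$
Define
$$\Gamma_s=2D_s^\top F_s+|S_s|^2-\gamma(|D_s|^2+\varepsilon^2),\qquad\Xi_s=2D_s^\top S_s.$$
For sufficiently large $\gamma=\gamma(L,\lambda,\delta)$, we obtain
$$\Gamma_{t_k}\le0,\qquad\Xi_{t_k}=0\qquad(0\le k<K).\tag{1}$$
By Itô's formula, $H_s=e^{-\gamma s}(|D_s|^2+\varepsilon^2)$ satisfies
$$H_s=\varepsilon^2+\int_0^se^{-\gamma u}\Gamma_u\,du+\int_0^se^{-\gamma u}\Xi_u\,dW_u.\tag{2}$$

It remains to control the times between grid points. Let $\underline s$ be the last grid time not exceeding $s$, and put
$$R_s=|\zeta_s-\zeta_{\underline s}|+|\bar\zeta_s-\bar\zeta_{\underline s}|+\mathbf 1\{\bar a_s\ne\bar a_{\underline s}\}.$$
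The first two terms have fourth moments at most $CK^{-2}$. The indicator is nonzero on at most $K'$ grid intervals. Hence $\mathbb E\int_0^TR_s^4\,ds\le CK'/K$.

Each of $D,F,S$ changes by at most $CR_s$ between $\underline s$ and $s$. By (1),
$$(\Gamma_s)_++|\Xi_s|\le C(1+|D_s|+|D_{\underline s}|)R_s.$$
Also $\sup_{s\le T}\mathbb E|D_s|^4\le C$, since $F$ and $S$ are bounded. Applying Cauchy–Schwarz and Doob's inequality to (2) yields
$$\mathbb E\sup_{s\le T}(H_s-\varepsilon^2)_+^2\le C\sqrt{K'/K}.$$
Set $C_0=e^{\gamma T/2}$. If $|D_s|>C_0\varepsilon$ for some $s\le T$, then $H_s-\varepsilon^2>e^{-\gamma T}\varepsilon^2$. Markov's inequality proves (c). ∎

The radius $C_0\varepsilon$ stays fixed while the failure probability tends to zero. This is why the tail level does not enter our bounds.

## Appendix B. Details on Dynamic Portfolio Selection

We prove Theorem 5.1 in three steps.

**Confidence set.** The terminal log-wealths from holding asset $i$ are independent $\mathcal N((r_i-\sigma_i^2/2)T,\sigma_i^2T)$ variables. By Gaussian and chi-square tail bounds, their sample means and variances give a set $\mathcal C$ of models in the box that contains $M$ with probability at least $1-p$. Its diameter is at most $\varepsilon=C\sqrt{\log(2/p)/N}$. We may assume $\varepsilon\le1$, because $0\le\operatorname{OCE}_\varphi(Z_T)\le\mathbb EZ_T\le C$ for every control. We work on the event $M\in\mathcal C$.

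**Comparison with a longer horizon.** Let $T'=T+C_0\varepsilon$. Apply Proposition A.3 with a budget $b'$ and a grid policy for horizon $T'$. On $E_K$ we have $0\le T'-\theta_T\le2C_0\varepsilon$ and $\bar X_{\theta_T}\le X_T+C_0\varepsilon$. Wealth has a bounded growth rate, so for a constant $c_1$,
$$\mathbb E[e^{\bar X_{T'}}\mid\mathcal F_T]\le e^{X_T+c_1\varepsilon}\quad\text{on }E_K.$$
Jensen's inequality and monotonicity give
$$\mathbb E[\varphi(b'+e^{\bar X_{T'}-c_1\varepsilon});E_K]\le\mathbb E[\varphi(b'+e^{X_T});E_K].$$
The contributions of $E_K^c$ vanish as $K\to\infty$, by the uniform $L^2$ bound. Proposition A.3(b) and Lemma A.1(d) therefore imply
$$\liminf_K\hat J_K(b')\ge\mathbb E\varphi(b'+e^{X'_{T'}-c_1\varepsilon})\tag{3}$$
for the state $X'$ of any control in model $M$.

**Brownian scaling.** Let $a$ be any control for horizon $T$, with terminal log-wealth $Y$. Put $\varrho=\sqrt{T'/T}$, so that $c\varepsilon\le\varrho-1\le C\varepsilon$. The control $a_{s/\varrho^2}$, driven by the Brownian motion $\varrho W_{s/\varrho^2}$, has
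$$X'_{T'}=\varrho Y+(\varrho^2-\varrho)\int_0^T\mu(a_s)\,ds.$$
Thus $X'_{T'}-c_1\varepsilon\ge\varrho Y-c_2\varepsilon$ for a constant $c_2$.

If $y\ge c_2/c$, then $\varrho y-c_2\varepsilon\ge y$. If $y\le c_2/c$, then
$$e^{\varrho y-c_2\varepsilon}\ge e^y\big(1+(\varrho-1)y-c_2\varepsilon\big)\ge e^y-c_3\varepsilon,$$
because $(1+|y|)e^y$ is bounded on that half-line. Taking $b'=b+c_3\varepsilon$ in (3) gives $\liminf_K\hat J_K(b+c_3\varepsilon)\ge J^*_M(b;T)$. The proof of Corollary 3.2 in Appendix C.1 now bounds every gap by $(c_3+1)\varepsilon$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 3.1 and Corollary 3.2

**Case (i).** Fix a grid policy for horizon $T$, and apply Proposition A.3 with any budget $b'$. Let $\bar Z_T$ be the guide's return at its own time $T$. The processes $\bar B$ and $(I-\Pi)\bar X$ have no noise and are $L$-Lipschitz in time. On $E_K$ we have $|\theta_T-T|\le C_0\varepsilon$, so
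$$|B_T-\bar B_T|\le(1+L)C_0\varepsilon,\qquad|(I-\Pi)(X_T-\bar X_T)|\le(1+L)C_0\varepsilon.$$
Hence $|Z_T-\bar Z_T|\le C\varepsilon$ on $E_K$, with $C=(1+L)^2C_0$. Choose $b'=b+C\varepsilon$. Since $\varphi$ is nondecreasing and returns are bounded,
$$\hat J_K(b+C\varepsilon)\ge\mathbb E\varphi(b+C\varepsilon+Z_T)-1/K\ge\mathbb E\varphi(b+\bar Z_T)-o(1).$$
The law of $\bar Z_T$ does not depend on $K$. Let $K\to\infty$ and apply Lemma A.1(d).

**Case (ii).** Semiconcavity gives $h(y)\le h(x)+p_x^\top(y-x)+L|y-x|^2/2$ for some $|p_x|\le L$. Therefore, for any controlled state, stopping time $t$ and $\mathcal F_t$-measurable $\eta\in[0,C]$,
$$\mathbb E[h(X_{t+\eta})\mid\mathcal F_t]\le h(X_t)+C\eta.\tag{4}$$

Fix a grid policy for horizon $T'=T+C_0\varepsilon$, and apply Proposition A.3. On $E_K$, the guide has remaining time $T'-\theta_T\in[0,2C_0\varepsilon]$. Its remaining running reward is at most $C\varepsilon$, and the two terminal discount factors differ by at most $C\varepsilon$. Together with (4), this gives
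$$\mathbb E[\bar Z_{T'}\mid\mathcal F_T]\le Z_T+C\varepsilon\quad\text{on }E_K.$$
By Jensen's inequality and monotonicity,
$$\mathbb E[\varphi(b+\bar Z_{T'});E_K]\le\mathbb E[\varphi(b+C\varepsilon+Z_T);E_K].$$
Conclude as in case (i), with budget $b'=b+C\varepsilon$.

**The corollary.** Let $T'=T$ in case (i), and $T'=T+C_0\varepsilon$ in case (ii). By Lemma A.1(b), the supremum in Step 2 is finite, and
$$\begin{aligned}\operatorname{OCE}_\varphi(Z^{\hat\pi_\varphi}_M)&\ge\hat b+\hat J_{\hat K}(-\hat b)\ge\sup_{K,b}\{b+\hat J_K(-b)\}-\varepsilon\\&\ge\sup_b\{b+J_M^*(-b-C\varepsilon;T')\}-\varepsilon=U^*_{M,\varphi}(T')-(C+1)\varepsilon.\qquad∎\end{aligned}$$

### C.2 Proof of Theorem 3.3

**Upper bound.** Fix a $K'$-step grid policy for horizon $T$. Use the construction of Proposition A.3 with $\kappa=1$, $O=I$, and $K$ a multiple of $K'$. Parts (a) and (b) still hold. The two processes now always use the same action, so $|F_s|+|S_s|\le C(\varepsilon+|D_s|)$ at all times.

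For $q\ge2$, Itô's formula and Gronwall's lemma give $\mathbb E(|D_T|^2+\varepsilon^2)^{q/2}\le\varepsilon^qe^{Cq^2}$. Hence $\|Z_T-\bar Z_T\|_q\le\beta:=C\varepsilon e^{Cq}$. With $\eta=\Lambda^{1/q}\beta$,
$$\mathbb E\varphi(b+\bar Z_T)-\mathbb E\varphi(b+\eta+Z_T)\le\Lambda\,\mathbb E(\bar Z_T-Z_T-\eta)_+\le\Lambda\beta^q/\eta^{q-1}=\eta.$$
Thus $\sup_K\hat J_K(b+\eta)\ge J^*_M(b;T)-\eta$. As in C.1, the gap is at most $2\eta+\varepsilon$. Note that $\Lambda\ge1$ for $\varphi\in\Phi$, and take $q=2+\sqrt{\log\Lambda}$.

**Lower bound.** Let $T=3$, $\mathcal A=[0,1]$, $X_0=(0,0)$ and $h=\delta=0$. Write $[x]$ for $x$ clipped to $[-1,1]$. Let $\chi(s)=(2-4|s-\frac12|)_+$, so that $\int\chi=1$ and $\int\chi^2=4/3$. For $\omega\in\{0,1\}$, consider
$$dX^1_s=\chi(s)a_s\,ds,\qquad dX^2_s=\chi(s-1)\big([X^2_s]+\omega\varepsilon/2\big)\,dW_s,$$
with reward $r=\chi(s-2)[x^1](1-4[x^2])$. These models are at distance $\varepsilon$.

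The return is $\xi(1-4[X^2_2])$, where $\xi=X^1_1\in[0,1]$. The models coincide until time $1$. For any policy, $\xi$ therefore has the same law in both, and it is independent of $X^2$.

In model $0$, $X^2\equiv0$, so the return is $\xi$ and the optimal value is $1$.

In model $1$, the optimal value is at least $0$. Until $X^2$ reaches $1$, the process $X^2+\varepsilon/2$ is a driftless geometric Brownian motion in the clock $\int\chi(s-1)^2ds$. So $X^2$ reaches $1$ with probability at least $\mathbb P(W_1\ge\frac12+\log(3/\varepsilon))$. Afterwards it is a martingale with conditional variance at most $3$. By Cantelli's inequality, it then ends above $1/2$ with conditional probability at least $1/13$. Consequently
$$p_0:=\mathbb P(X^2_2\ge1/2)\ge2\exp(-C\log^2(3/\varepsilon))\ge2\alpha.$$

If $\mathbb P(\xi\le1/2)\ge1/2$, the CVaR in model $0$ is at most $1/2$. Otherwise, the return in model $1$ is at most $-1/2$ with probability at least $p_0/2\ge\alpha$, so its CVaR is at most $-1/2$. In either case one gap is at least $1/2$. ∎

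### C.3 Proof of Theorem 4.1(i)

We use the following result of Aronson (1968). A uniformly elliptic divergence-form operator with bounded measurable coefficients has a fundamental solution with Gaussian upper and lower bounds on bounded time intervals. The constants depend only on the dimension, the ellipticity, the coefficient bounds and the interval.

Under a constant action our generator has this form, because $\sigma^2$ is Lipschitz. So on any compact time interval in $(0,\infty)$, the transition density of $X$ modulo $1$ is bounded above and below by positive constants, uniformly over $\mathcal M$ and over actions.

The next lemma removes the horizon shift.

**Lemma C.1.** *Let $M\in\mathcal M$, let $h$ be semiconcave, and let $\nu$ be uniform. There is a constant $\eta_0>0$ such that*
$$U^*_{M,\varphi}(T+\eta)\ge U^*_{M,\varphi}(T)-C\eta\qquad\text{for all }\varphi\in\Phi,\ 0\le\eta\le\eta_0.$$

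*Proof.* We spend the extra time in a way that preserves the initial law. Fix an action $a_0$, and view the corresponding diffusion modulo $1$. Its time-one transition density takes values in some $[c_1,c_2]\subset(0,\infty)$. Hence it has an invariant density $\rho$ with values in $[c_1,c_2]$. Put $A_s=\int_0^sdv/\rho(X_v)$, and let $\tau(u)=A^{-1}(u)\in[c_1u,c_2u]$.

We claim that $X_{\tau(u)}$ is uniform when $X_0$ is uniform. For bounded measurable periodic $f$, let
$$I(u)=\int_{[0,1]^d}\mathbb E_xf(X_{\tau(u)})\,dx=\mathbb E_\rho\big[f(X_{\tau(u)})/\rho(X_0)\big].$$
By stationarity, for every $t>0$,
$$tI(u)=\mathbb E_\rho\int_0^tf(X_{\tau(A_s+u)})\,dA_s=\mathbb E_\rho\int_0^{A_t}f(X_{\tau(v+u)})\,dv.$$
So $t|I(u)-I(0)|\le2u\|f\|_\infty$. Letting $t\to\infty$ proves the claim.

Set $\eta_0=c_1T/c_2$ and $\tau=\tau(\eta/c_1)$, so that $\eta\le\tau\le c_2\eta/c_1\le T$. Let $\pi$ be a grid policy for horizon $T$. Play $a_0$ until $\tau$. Then run $\pi$ with its clock and reward counter restarted, translating the state by an integer vector so that it starts in $[0,1)^d$.

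By the strong Markov property and periodicity, the return $Z'$ of this run has the law of $Z^\pi_M$. The run ends between $T+\eta$ and $T+C\eta$. The running rewards in $Z'$ and $Z_{T+\eta}$ differ by at most $C\eta$, and so do the terminal discount factors. By (4),
$$\mathbb E[Z'\mid\mathcal F_{T+\eta}]\le Z_{T+\eta}+C\eta.$$
Jensen's inequality and Lemma A.1(d) give $J^*_M(b+C\eta;T+\eta)\ge J^*_M(b;T)$. Optimizing over $b$ proves the lemma. ∎

All gaps are bounded by a constant, so we may assume that $k$ exceeds any fixed constant.

**Number of visits.** Fix a state cube $G$ and an action center $a$. In one episode, the fraction of the $k^2$ increments that start in $G$ lies in $[0,1]$. Its mean is at least $ck^{-d}$, by the density bound on $[T/2,T]$. The sum of these fractions over the $\lfloor N/k^m\rfloor$ independent episodes has mean at least $cC_1k^2\log N/2$. For large $C_1$, Chernoff's bound gives at least $n_0$ visits with probability at least $1-N^{-2}$.

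**Estimation error.** For the analysis, append fictitious episodes so that $n_0$ visits always exist. Let $x_G$ be the center of $G$. Since $\sqrt\Delta=\sqrt T/k$ and the coefficients are bounded and Lipschitz, each selected increment satisfies
$$\big|\mathbb E[\xi/\Delta\mid\text{past}]-\mu(x_G,a)\big|+\big|\mathbb E[\xi\xi^\top/\Delta\mid\text{past}]-\sigma^2(x_G,a)\big|\le C/k.$$

Each coordinate of $\xi/\sqrt\Delta$ is a bounded term plus a continuous martingale increment with bracket at most $L^2$. It is therefore conditionally sub-Gaussian, and products of two coordinates are conditionally sub-exponential. By the martingale Bernstein inequality, with probability at least $1-N^{-2}$, the two centered averages are at most
$$C\sqrt{\frac{\log N}{n_0\Delta}}\le\frac Ck\qquad\text{and}\qquad C\sqrt{\frac{\log N}{n_0}}\le\frac C{k^2}.$$
There are $k^{d+m}\le N$ pairs $(G,a)$. For large $C_2$, it follows that $M\in\mathcal C$ with probability at least $1-2/N$.

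**Conclusion.** For symmetric $\sigma,\sigma'\succeq\lambda I$,
$$\operatorname{tr}\big((\sigma-\sigma')(\sigma^2-\sigma'^2)\big)=\operatorname{tr}\big((\sigma-\sigma')^2(\sigma+\sigma')\big)\ge2\lambda|\sigma-\sigma'|^2.$$
Thus $|\sigma-\sigma'|\le|\sigma^2-\sigma'^2|/(2\lambda)$. By Lipschitz continuity, $\mathcal C$ has diameter at most $C_3/k$.

On the event $M\in\mathcal C$, Corollary 3.2 and, if $h\ne0$, Lemma C.1 give $\sup_\varphi\operatorname{Gap}_{M,\varphi}(\hat\pi_\varphi)\le C/k$. This supremum is measurable, because rounding leaves only countably many possible sets $\mathcal C$. Its expectation is at most $C/k+C/N$, as required. ∎

### C.4 Proof of Theorem 4.1(ii)

We adapt the bump construction used for Lipschitz bandits (see Slivkins, 2014). In this subsection $\pi$ denotes the usual constant. The learner's actions, in training and in deployment, are nonanticipative functions of its observations and an independent seed. We take $\sigma=I$, so all laws are given by Girsanov's theorem.

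**The models.** Let $k$ be even and $w=1/k$. Let $G$ range over the grid cubes of side $w$ in $[0,\frac12]\times[0,1]^{d-1}$. Let $A_1,\dots,A_{k^m}$ be the action cubes of side $w$. Define
$$g_{G,j}(x,a)=\operatorname{dist}\big((x,a),\ \mathbb R^{d+m}\setminus(G\times A_j)\big),$$
extended periodically in $x$, and set $g_{G,0}=0$. For $\omega=(\omega_G)$ with $\omega_G\in\{0,\dots,k^m\}$, let $g_\omega=\sum_Gg_{G,\omega_G}$ and $\mu_\omega=g_\omega e_1$. The function $g_\omega$ is $1$-Lipschitz and bounded by $w$, so these models lie in $\mathcal M$.

**The value of a policy.** Take $r(x)=-\cos(2\pi x_1)/(2\pi)$. The function
$$v(s,x)=r(x)\int_0^{T-s}e^{-2\pi^2u}\,du$$
solves $\partial_sv+\frac12\partial_1^2v+r=0$, vanishes at $s=T$, and has zero mean in $x$. Also $\partial_1v\ge0$ on every $G$. By Itô's formula,
$$\mathbb EZ_T=\mathbb E\int_0^Tg_\omega(X_s,a_s)\,\partial_1v(s,X_s)\,ds.$$

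The integral is at most $Cw$. By Girsanov's theorem and Pinsker's inequality, one episode is within total variation $Cw$ of a driftless episode under the same policy. Hence, uniformly over policies,
$$\mathbb EZ_T=\sum_GY_{G,\omega_G}+O(w^2),\qquad Y_{G,j}=\mathbb E^{\mathrm{driftless}}\int_0^Tg_{G,j}(X_s,a_s)\,\partial_1v(s,X_s)\,ds.$$

Without drift, $X_s$ is uniform modulo $1$. Put $y_G=\int_0^T\!\int_G\operatorname{dist}(x,G^c)\,\partial_1v\,dx\,ds$. Then
$$Y_{G,j}\ge0,\qquad\sum_jY_{G,j}\le y_G\le Cw^{d+1},\qquad\sum_Gy_G\ge cw.$$
Playing the center of $A_{\omega_G}$ on $G$ attains $Y_{G,\omega_G}=y_G$ whenever $\omega_G\ne0$.

**Information bound.** Draw the $\omega_G$ independently, equal to $0$ with probability $1/2$ and otherwise uniform. Let $\mathbb P_{G,j}$ be the law of the training data and the seed given $\omega_G=j$. Let $n_{G,j}$ be the expected training time spent in the interior of $G\times A_j$ under $\mathbb P_{G,0}$.

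Conditioning on $\omega_G=0$ at most doubles a nonnegative expectation, so $\sum_{G,j}n_{G,j}\le2NT$. Girsanov's theorem and convexity of relative entropy give $\operatorname{KL}(\mathbb P_{G,0}\|\mathbb P_{G,j})\le w^2n_{G,j}/2$. For the learned policy, Pinsker's inequality then yields
$$\mathbb E_{G,j}Y_{G,j}\le\mathbb E_{G,0}Y_{G,j}+\tfrac12y_Gw\sqrt{n_{G,j}}.$$

The expected gap under this prior is therefore at least
$$\begin{aligned}&\frac12\sum_G\Big(y_G-w^m\sum_{j\ge1}\mathbb E_{G,j}Y_{G,j}\Big)-Cw^2\\&\qquad\ge\frac{1-w^m}2\sum_Gy_G-Cw^{d+m+2}\sum_{G,j}\sqrt{n_{G,j}}-Cw^2\\&\qquad\ge cw-Cw\sqrt{Nw^{d+m+2}}-Cw^2.\end{aligned}$$
The last step is Cauchy–Schwarz over at most $w^{-(d+m)}$ pairs. Choose $k$ to be the least even integer above $C'N^{1/(d+m+2)}$, with $C'$ large. The last expression is then at least $cw/2$, which proves the theorem. ∎
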